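# Measuring the Regret of Gaussian Process Optimization in a Few Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of a Gaussian process, made in $r$ batches, are needed to know its maximum and hence the regret of an optimizer. The input space is finite, the prior is known with variances at most 1, and $w$ bounds the expected supremum norm of the centered process. Fix integers $p,r\ge1$ and the noise level, and let $w\to\infty$ with batch size $w^{2p}\ll n\ll w^{2p+2}$. We prove that the optimal mean squared error, in the worst case over priors and over functionals that are 1-Lipschitz for the supremum norm, tends to exactly

$$\frac1{1+(p+1)(1+p+\dots+p^{r-1})}.$$

A greedy design attains this limit. For the maximum itself we prove the same upper bound and the lower bound $(p+1)^{-28r}$. In particular, at any fixed precision and noise level, the maximum is determined by a non-adaptive design of size polynomial in $w$, whereas a cover may need exponentially many points.

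## 1 Introduction

An optimizer is judged by its regret, which the user never observes because it involves the unknown maximum $f^\star$. For Gaussian processes (GP), the usual substitute is an upper confidence bound [16]. Contal, Malherbe and Vayatis [5] obtain one on arbitrary input spaces by chaining over covers for the posterior pseudo-distance. Their entropy sum bounds the expected supremum $w$ of the centered posterior. We ask what it costs, in terms of the same $w$, to *measure* the regret.

Covers give a first answer. Once the process is known on an $\epsilon$-cover, the posterior variance of $f^\star$ is at most $\epsilon^2$. Such a cover can have exponentially many points in $w^2$. De, Nadimpalli, O'Donnell and Servedio [6] approximate the maximum of a centered process within $\epsilon w$ by a shifted maximum over $2^{2^{O(1/\epsilon)}}$ points, and Nadimpalli [14] removed one exponential. At a fixed absolute precision these bounds are still at least exponential in $w$. Fast rates are known for specific processes such as Brownian motion [9], and information about $f^\star$ is used as an acquisition criterion in [17]. Batched queries were studied in [4, 8], with the aim of making the regret small.

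We show that the cost is polynomial in $w$, and therefore polylogarithmic in the number of inputs. We also determine how the degree of this polynomial trades against the number of batches. The maximum and the regrets are Lipschitz for the supremum norm, and for this class of functionals the tradeoff is an exact staircase. Its steps sit at the integer powers of $w^2$, and their heights are the reciprocals of the sizes of regular trees.

Section 2 sets the framework and gives the algorithm. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 The Greedy-Batches algorithm

**Framework.** Let $\mathcal X$ be a finite set of any cardinality, and let $f\sim\mathcal{GP}(m,k)$ with $m$ and $k$ known and $k(x,x)\le1$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\eta^2)$ noise, where $\eta\ge0$. For $w\ge1$, we say that $f$ has *width at most $w$* if

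$$\mathbb E\max_{x\in\mathcal X}|f(x)-m(x)|\le w .$$

The target is $F(f)$, for a known functional satisfying $|F(f)-F(f')|\le\|f-f'\|_\infty$. We call such an $F$ *1-Lipschitz*. The main example is $f^\star=\max_xf(x)$. By the Gaussian Poincaré inequality, $F(f)$ has variance at most 1.

A *strategy* makes $r$ batches of $n$ queries and returns an estimate $\widehat F$. Each batch may depend on the earlier batches and on private randomness. The case $r=1$ is a non-adaptive design.

**A greedy design.** Write $f(x)=m(x)+\langle v_x,g\rangle$, where $g$ is a standard Gaussian vector in a Euclidean space $V$ and $|v_x|\le1$. Put

$$h(g)=F(f),\qquad \Gamma=\mathbb E\big[\nabla h(g)\nabla h(g)^\top\big].$$

The posterior covariance of $g$ depends only on the locations of the queries, so it can be updated inside a batch.

> **Algorithm 1: Greedy-Batches**
>
> Repeat $r$ times:
>
> 1. Compute $\Gamma$ for the current $m$ and $(v_x)$, and set $\Sigma_0=I$.
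> 2. For $t=1,\dots,n$, choose $x_t\in\operatorname{argmax}_x v_x^\top\Sigma_{t-1}\Gamma\Sigma_{t-1}v_x$ and set, with $0/0=0$,
> $$\Sigma_t=\Sigma_{t-1}-\frac{\Sigma_{t-1}v_{x_t}v_{x_t}^\top\Sigma_{t-1}}{v_{x_t}^\top\Sigma_{t-1}v_{x_t}+\eta^2}.$$
> 3. Query $x_1,\dots,x_n$, and let $\hat g$ be the posterior mean of $g$.
> 4. Set $m(x)\leftarrow m(x)+\langle v_x,\hat g\rangle$, then $v_x\leftarrow\Sigma_n^{1/2}v_x$.
>
> Return the posterior mean $\widehat F$ of $F(f)$.

For the maximum, step 2 maximizes $\sum_{x'}\pi(x')k_t(x,x')^2$. Here $\pi$ is the law of the maximizer at the start of the batch, and $k_t$ is the posterior kernel given the locations chosen so far.

## 3 Main results

**Guarantees on the error.** For integers $p\ge1$ and $r\ge0$, let

$$M_{p,r}=1+(p+1)\sum_{i=0}^{r-1}p^i,\qquad\text{so that}\qquad M_{p,0}=1,\quad M_{p,r}=pM_{p,r-1}+2. \tag{1}$$

This is the Moore bound of graph theory: the number of vertices within distance $r$ of a vertex in the $(p+1)$-regular tree.

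**Theorem 1.** *For all integers $p,r\ge1$ and all $\varepsilon>0$ there is a constant $C=C(p,r,\varepsilon)$ with the following property. Let $f$ be a GP on a finite set with $k(x,x)\le1$ and width at most $w$, and let $F$ be 1-Lipschitz. If $n\ge C(1+\eta^2)w^{2p}$, then Algorithm 1 satisfies*

$$\mathbb E\big(\widehat F-F(f)\big)^2\le\frac1{M_{p,r}}+\varepsilon .$$

Let $\mathcal E(w,n,r)$ be the supremum, over all instances $(\mathcal X,m,k,F)$ as in Theorem 1, of the smallest mean squared error of a strategy. Let $\mathcal E^\star(w,n,r)$ be the same quantity with $F$ restricted to the maximum.

**Theorem 2.** *Fix integers $p,r\ge1$ and $\eta\ge0$. Let $w\to\infty$ with $n/w^{2p}\to\infty$ and $n/w^{2p+2}\to0$. Then*

$$\lim\mathcal E(w,n,r)=\frac1{M_{p,r}},$$

*and*

$$(p+1)^{-28r}\le\liminf\mathcal E^\star(w,n,r)\le\limsup\mathcal E^\star(w,n,r)\le\frac1{M_{p,r}} .$$

*The lower bounds hold for centered processes, even when a query may be any noiseless linear functional of $g$.*

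The first values of $\lim\mathcal E$ are as follows.

| Batch size | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $w^2\ll n\ll w^4$ | $1/3$ | $1/5$ | $1/7$ |
| $w^4\ll n\ll w^6$ | $1/4$ | $1/10$ | $1/22$ |
| $w^6\ll n\ll w^8$ | $1/5$ | $1/17$ | $1/53$ |

Suppose now that some policy, for instance Chaining-UCB, has queried $x_1,\dots,x_T$. Its simple and cumulative regrets are $S_T=f^\star-\max_{t\le T}f(x_t)$ and $R_T=\sum_{t\le T}(f^\star-f(x_t))$. Let $d$ be the resulting posterior pseudo-distance and $N(\mathcal X,d,\cdot)$ its covering numbers.

**Corollary 1.** *In the framework of Section 2, let $c$ be a sufficiently large universal constant and put*

$$w_T=\min\Big\{c+c\sum_{i\ge0}2^{-i}\sqrt{\log N(\mathcal X,d,2^{-i})},\ \sqrt{2\log(2|\mathcal X|)}\Big\}.$$

*Given the history of the policy, $r$ further batches of size at least $C(p,r,\varepsilon)(1+\eta^2)w_T^{2p}$ suffice to estimate either $S_T$ or $R_T/T$ with mean squared error at most $4/M_{p,r}+4\varepsilon$.*

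**The price of adaptivity.** In the limit of Theorem 2, the error for general functionals is $1/(2r+1)$ when $p=1$. It decays geometrically in $r$ as soon as $p\ge2$. For $p\ge2$ the error for the maximum is $p^{-\Theta(r)}$, so the number of batches needed to reach a small error $\varepsilon$ has order $\log(1/\varepsilon)/\log p$. A single batch of polynomial size also suffices, but the degree of the polynomial must then grow like a power of $1/\varepsilon$.

These budgets can be far too small to *find* a good point. For $N$ independent standard coordinates, $w^2$ has order $\log N$, and any polylogarithmic number of queries leaves a simple regret of order $\sqrt{\log N}$.

**Why trees appear.** The following picture guides the proofs. A Hermite component of $h$ of degree $\ell$ behaves like a network of $\ell$ Gaussian tensors. The bound on the width limits this network to what a tree with edges of dimension about $w^2$ can carry. A vertex of degree $d$ then takes $w^{2d}$ queries to learn. A batch removes the vertices of degree at most $p$, and the smallest tree that survives $r$ such removals has $M_{p,r}$ vertices.

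## 4 Practical considerations

**Calibration and cost.** Algorithm 1 uses neither $w$, $p$ nor $\varepsilon$. It does need the posterior expectations defining $\Gamma$ and $\widehat F$, and we count only queries. The constant $C(p,r,\varepsilon)$ given by the proof is very large. Our improvement over covers and over [6, 14] therefore concerns large $w$ at fixed precision. Unlike those works, we also do not require the estimate to be a shifted maximum.

**Conclusion.** The entropy sum that bounds the regret also controls the cost of measuring it. For Lipschitz functionals we have found the exact limiting error strictly between the steps. For the maximum we have found only the order of its logarithm, and only when $p\ge2$. Its exact value remains open, as does the transition at $n\asymp w^{2p}$.

## Appendix A. Proof of Theorem 1

We first study the contraction of a tensor with a Gaussian vector. We then prove an inequality that expresses the tree constraint, and deduce that each batch lowers the Hermite degree. The standard Gaussian tools we use are in [3, 10].

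### A.1 Contracting one factor of a tensor

Let $\Psi$ belong to a tensor product of Euclidean spaces, and let $|\Psi|$ be its Euclidean norm. For a set $I$ of factors, view $\Psi$ as a matrix $X$ whose rows are indexed by the factors in $I$ and whose columns are indexed by the others. Put

$$\rho_I(\Psi)=XX^\top,\qquad\|\Psi\|_I=\|X\|_{\rm op}.$$

Such norms were used to decompose Gaussian polynomials in [7]. We write $j$ for $\{j\}$ and $0j$ for $\{0,j\}$. Then $\operatorname{tr}\rho_I=|\Psi|^2$, and $\rho_j$ is the partial trace $\operatorname{tr}_0\rho_{0j}$.

An operator of norm at most 1 that acts only inside $I$, or only outside $I$, does not increase $\|\Psi\|_I$. Expanding in a basis of $V_0$ and applying Cauchy–Schwarz gives

$$\|\Psi\|_{0j}\le\sqrt{\dim V_0}\,\|\Psi\|_j. \tag{2}$$

We write $\Psi[g]$ for the contraction of factor 0 with a standard Gaussian vector $g$.

**Lemma 1.**

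*(a) Given a set $J$ of factors and numbers $s_j>0$, there is a tensor $\Theta$ with $|\Theta|\le|\Psi|$, with $\|\Theta\|_j\le s_j$ for $j\in J$, and with*

$$|\Psi-\Theta|^2\le\sum_{j\in J}s_j^{-2}\operatorname{tr}\big(\rho_j(\Psi)^2\big).$$

*(b) Let $\Psi$ have factors $0,\dots,\ell-1$, and suppose $\max(\|\Psi\|_j,\|\Psi\|_{0j})\le s_j$ for all $j\ge1$. For every $\Lambda>0$ there is a random tensor $\Theta$ with $|\Theta|\le\Lambda|\Psi|$, with $\|\Theta\|_j\le\Lambda s_j$ for $j\ge1$, and with*

$$\mathbb E|\Psi[g]-\Theta|^2\le3\ell|\Psi|^2/\Lambda^2 .$$

*Proof.* (a) Let $P_j$ be the spectral projection of $\rho_j(\Psi)$ on the eigenvalues above $s_j^2$. These projections act on different factors, so they commute. Take $\Theta=\prod_{j\in J}(I-P_j)\Psi$. Then $|\Psi-\Theta|^2\le\sum_j\operatorname{tr}(P_j\rho_j)$, and $P_j\preceq s_j^{-2}\rho_j$.

(b) We use the fourth moment case of the noncommutative Khintchine inequality [12]. With rows indexed by factor $j$, write $\Psi[g]=\sum_ag_aX_a$. The matrices $R=\sum_aX_aX_a^\top$ and $R'=\sum_aX_a^\top X_a$ both have trace $|\Psi|^2$. Their operator norms are $\|\Psi\|_j^2$ and $\|\Psi\|_{0j}^2$. By Wick's formula,

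$$\mathbb E\operatorname{tr}\big(\rho_j(\Psi[g])^2\big)=\operatorname{tr}R^2+\operatorname{tr}R'^2+\sum_{a,b}\operatorname{tr}\big((X_aX_b^\top)^2\big)\le3s_j^2|\Psi|^2,$$

since the last sum is at most $\sum_{a,b}|X_aX_b^\top|^2=\operatorname{tr}R'^2$.

Apply (a) to $\Psi[g]$ with thresholds $\Lambda s_j$, and replace the result by 0 when $|\Psi[g]|>\Lambda|\Psi|$. As $\mathbb E|\Psi[g]|^4\le3|\Psi|^4$, this replacement adds at most $3|\Psi|^2/\Lambda^2$ to the error. ∎

The next lemma splits a tensor into pieces, in each of which the contraction harms only one factor. Inequality (3) in its proof is a variant of the operator form of weak monotonicity of quantum entropy [11].

**Lemma 2.** *Let $\Psi\in V_0\otimes\dots\otimes V_N$ with $N\ge2$, and suppose $\|\Psi\|_j\le s_j$ for $j\ge1$, where $s_j>0$. Then $\Psi=\Psi^1+\dots+\Psi^N$, where for all $i,j\ge1$,*

$$|\Psi^i|\le|\Psi|,\qquad\|\Psi^i\|_j\le s_j,\qquad\|\Psi^i\|_{0j}\le Ns_j\ \text{ if } j\ne i.$$

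*Proof.* Let $Q$ be an orthogonal projection on $V_0\otimes V_i$ with $\operatorname{tr}_0Q\preceq I$. We claim that every tensor $\Phi$ satisfies

$$\|Q\Phi\|_{0j}\le\|\Phi\|_j\qquad(j\ne0,i). \tag{3}$$

Take a unit vector $\phi=\sum_b\lambda_b\,e_b\otimes e'_b$ of $V_0\otimes V_j$, written in singular value form. Take also a unit vector $\psi$ in the product of the remaining factors. Let $\Phi_b$ be the contraction of $\Phi$ with $e'_b$, so that $|\Phi_b|\le\|\Phi\|_j$. Then

$$\langle\phi\otimes\psi,Q\Phi\rangle=\sum_b\lambda_b\langle Q(e_b\otimes\psi),\Phi_b\rangle\le\|\Phi\|_j\Big(\sum_b|Q(e_b\otimes\psi)|^2\Big)^{1/2}.$$

The last sum is at most $\langle\psi,(\operatorname{tr}_0Q)\psi\rangle\le1$, which proves (3).

Set $\Phi^0=\Psi$. For $i=1,\dots,N-1$, let $Q_i$ be the spectral projection of $\rho_{0i}(\Phi^{i-1})$ on the eigenvalues above $s_i^2$, and put

$$\Psi^i=Q_i\Phi^{i-1},\qquad\Phi^i=(I-Q_i)\Phi^{i-1}.$$

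Finally put $\Psi^N=\Phi^{N-1}$.

Step $i$ increases neither the Euclidean norm nor $\|\cdot\|_j$ for $j\ne0,i$. Since $Q_i$ commutes with $\rho_{0i}(\Phi^{i-1})$, it can only decrease $\rho_{0i}$, and hence $\rho_i$. This gives the first two bounds.

We have $\operatorname{tr}_0Q_i\preceq s_i^{-2}\rho_i(\Phi^{i-1})\preceq I$. So (3) gives $\|\Psi^i\|_{0j}\le s_j$ for $i<N$ and $j\ne i$. For the last piece and $j<N$, write $\Psi^N=\Phi^j-\sum_{j<i<N}\Psi^i$ and use $\|\Phi^j\|_{0j}\le s_j$. ∎

### A.2 The tree inequality

Define the seminorm $\|y\|_*=\max_x|\langle v_x,y\rangle|$, which satisfies $\|y\|_*\le|y|$. The function $h$ is 1-Lipschitz for it. If $\|K\|_{\rm op}\le1$, adding an independent centered Gaussian vector to $Kg$ makes it standard. Jensen's inequality therefore gives, for every matrix $K$,

$$\mathbb E\|Kg\|_*\le w\|K\|_{\rm op}. \tag{4}$$

For $\Psi\in V^{\otimes\ell}$ and independent standard Gaussian vectors $g_1,\dots,g_\ell$, let

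$$L(\Psi)=\sup_u\big|\mathbb E\big[u(g_1,\dots,g_\ell)\,\langle\Psi,g_1\otimes\dots\otimes g_\ell\rangle\big]\big|,$$

where $u$ ranges over the functions that are 1-Lipschitz for $\|\cdot\|_*$ in each argument. This seminorm is invariant under permutations of the factors, and

$$L(\Psi)\le|\Psi|,\qquad L(\Psi)\le w\|\Psi\|_{\rm op}\ \text{ if }\ell=2,\qquad L(\Psi)\le\mathbb E\,L(\Psi[g]). \tag{5}$$

Indeed, integration by parts in $g_1$ gives $L(\Psi)\le\mathbb E\|\Psi(\cdot,g_2,\dots,g_\ell)\|_*$. This yields the first bound and, with (4), the second. The third follows by conditioning on one argument.

The degrees of a tree on $\ell$ vertices satisfy $\sum_j(d_j-1)=\ell-2$. The next proposition says that a tensor exceeding this count is almost invisible to $h$. The case where all exponents equal 1 is modeled on the existence of pendant pairs in graphs and symmetric submodular functions [15].

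**Proposition 1.** *For $\ell\ge2$, $A\ge1$ and $\varepsilon>0$ there is $C_0=C_0(\ell,A,\varepsilon)\ge1$ with the following property. Let $0<\sigma\le1$, and let the $e_j$ be nonnegative integers with $\sum_je_j\ge\ell-1$. If $\Psi\in V^{\otimes\ell}$ satisfies $|\Psi|\le A$ and $\|\Psi\|_j\le A\sigma^{e_j}$ for all $j$, then*

$$L(\Psi)\le C_0\,\sigma w+\varepsilon .$$

*Proof.* We use induction on $\ell$. For $\ell=2$ some $e_j$ is positive, so $\|\Psi\|_{\rm op}\le A\sigma$ and (5) applies. Let $\ell\ge3$.

*Choosing the factor to contract.* Let $J=\{j:e_j=0\}$. For $j\in J$, let $P_j$ be the spectral projection of $\rho_j(\Psi)$ on the eigenvalues above $A^2\sigma^2$. Its rank is at most $\sigma^{-2}$. Write

$$\Psi=\prod_{j\in J}(I-P_j)\Psi+\sum_{j\in J}P_j\prod_{i\in J,\ i<j}(I-P_i)\Psi .$$

Each of these at most $\ell+1$ terms satisfies the hypotheses. The first has $\|\cdot\|_j\le A\sigma$ for every $j$, so we may give it the exponents $(0,1,\dots,1)$. After relabeling, it suffices to treat a tensor with factors $0,\dots,\ell-1$ and $e_0=0$ in one of two cases:

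- (i) all the $e_j$ are at most 1;
- (ii) factor 0 lies in a subspace $V_0$ of dimension at most $\sigma^{-2}$.

*Splitting.* Apply Lemma 2 with $s_j=A\sigma^{e_j}$, working inside $V_0$ in case (ii). Consider a piece $\Psi^i$. If $e_i\le1$, then $\|\Psi^i\|_{0i}\le|\Psi^i|\le A$. Otherwise we are in case (ii), and (2) gives $\|\Psi^i\|_{0i}\le A\sigma^{e_i-1}$. Put $e'_i=\max(e_i-1,0)$, and $e'_j=e_j$ for $j\ne i$. Then

$$\max\big(\|\Psi^i\|_j,\|\Psi^i\|_{0j}\big)\le\ell A\sigma^{e'_j}\quad(j\ge1),\qquad\sum_{j\ge1}e'_j\ge\ell-2 .$$

*Contracting.* For $\Lambda\ge1$, Lemma 1(b) approximates $\Psi^i[g]$ by a tensor with $\ell-1$ factors that satisfies the hypotheses with constant $\Lambda\ell A$. By (5) and the induction hypothesis,

$$L(\Psi^i)\le C_0(\ell-1,\Lambda\ell A,\varepsilon')\,\sigma w+\varepsilon'+\sqrt{3\ell}\,A/\Lambda .$$

There are at most $\ell^2$ pieces in total. Take $\varepsilon'=\varepsilon/(2\ell^2)$, and $\Lambda$ large enough that the last term is at most $\varepsilon'$. ∎

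### A.3 From tensors to batches

The Hermite coefficients of $h$ are the symmetric tensors $H_\ell=\mathbb E[\nabla^\ell h(g)]/\sqrt{\ell!}$, with derivatives taken in the sense of distributions. They satisfy

$$\operatorname{Var}h(g)=\sum_{\ell\ge1}|H_\ell|^2,\qquad\Gamma=\sum_{\ell\ge1}\ell\,\rho_1(H_\ell).$$

Put $W_j(h)=\sum_{\ell\ge j}|H_\ell|^2$. Since $\operatorname{tr}\Gamma\le1$, we have $W_j(h)\le1/j$.

Take $u=h((g_1+\dots+g_\ell)/\sqrt\ell)$ in the definition of $L$ and integrate by parts in each argument. The expectation equals $\ell^{-\ell/2}\sqrt{\ell!}\,\langle H_\ell,\Psi\rangle$, so

$$|\langle H_\ell,\Psi\rangle|\le\ell^{\ell/2}L(\Psi). \tag{6}$$

After one batch, write $\Sigma=\Sigma_n$. Algorithm 1 replaces $h$ by $h^+(z)=h(\hat g+\Sigma^{1/2}z)$. The new process has variances at most 1, and width at most $w$ by (4).

**Lemma 3.** *For integers $p,j\ge1$ and $\varepsilon>0$ there is $C_1=C_1(p,j,\varepsilon)$ such that, if $n\ge C_1(1+\eta^2)w^{2p}$, then*

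$$\mathbb E\,W_j(h^+)\le W_{pj+2}(h)+\varepsilon .$$

*Proof.* We begin with a potential argument of the kind used in correlation rounding [1]. The gradient of $h$ lies almost everywhere in the convex hull of the vectors $\pm v_x$. By convexity, the maximum in step 2 of the algorithm is at least

$$\mathbb E\big[\nabla h^\top\Sigma_{t-1}\Gamma\Sigma_{t-1}\nabla h\big]=\operatorname{tr}\big((\Gamma\Sigma_{t-1})^2\big)\ge\operatorname{tr}\big((\Gamma\Sigma)^2\big).$$

Each query thus lowers $\operatorname{tr}(\Gamma\Sigma_t)$ by at least $\operatorname{tr}((\Gamma\Sigma)^2)/(1+\eta^2)$. This trace is nonnegative and starts at $\operatorname{tr}\Gamma\le1$. Hence

$$\operatorname{tr}\big((\Sigma^{1/2}\Gamma\Sigma^{1/2})^2\big)\le\delta:=(1+\eta^2)/n. \tag{7}$$

The vector $\hat g$ has the law of $(I-\Sigma)^{1/2}y$ with $y$ standard Gaussian. The function $(y,z)\mapsto h((I-\Sigma)^{1/2}y+\Sigma^{1/2}z)$ has Hermite coefficients $U^{\otimes\ell}H_\ell$, where $U$ is the isometry $v\mapsto((I-\Sigma)^{1/2}v,\Sigma^{1/2}v)$. Keeping the terms of degree at least $j$ in $z$ gives

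$$\mathbb E\,W_j(h^+)=\sum_{\ell\ge j}\ \sum_{J\subseteq\{1,\dots,\ell\},\ |J|\ge j}\big\langle H_\ell,\ \big(\Sigma^{\otimes J}\otimes(I-\Sigma)^{\otimes J^c}\big)H_\ell\big\rangle .$$

These operators are positive semidefinite, and their sum over all $J$ is the identity. The levels $\ell\ge pj+2$ therefore contribute at most $W_{pj+2}(h)$.

Their sum over the sets $J$ containing a given $J_0$ is $\Sigma^{\otimes J_0}\otimes I$. By symmetry, a level with $j\le\ell\le pj+1$ contributes at most $2^\ell\langle H_\ell,\Psi\rangle$, where

$$\Psi=(\Sigma^{\otimes j}\otimes I)H_\ell .$$

For $\ell=1$, the relation $H_1H_1^\top\preceq\Gamma$ and (7) give $\langle H_1,\Psi\rangle\le\sqrt\delta$.

Let $\ell\ge2$. We have $|\Psi|\le1$. For $i\le j$ we also have $\rho_i(\Psi)\preceq\Sigma\Gamma\Sigma$, so $\operatorname{tr}(\rho_i(\Psi)^2)\le\delta$. Apply Lemma 1(a) with threshold $\sigma^p$ on these $j$ factors. The result satisfies Proposition 1 with $A=1$, with exponent $p$ on these factors and 0 on the others, because $pj\ge\ell-1$. By (5) and (6), for $\varepsilon'\in(0,1)$,

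$$\langle H_\ell,\Psi\rangle\le\ell^{\ell/2}\Big(C_0(\ell,1,\varepsilon')\,\sigma w+\varepsilon'+\sigma^{-p}\sqrt{j\delta}\Big).$$

Choose $\sigma=\varepsilon'/(C_0w)$. Since $\delta\le w^{-2p}/C_1$, the bracket is at most $3\varepsilon'$ when $C_1$ is large enough. There are at most $pj+1$ levels to treat, so a small $\varepsilon'$ finishes the proof. ∎

*Proof of Theorem 1.* Let $h^{(s)}$ be the function after $s$ batches. The error of the posterior mean is $\mathbb E\,W_1(h^{(r)})$. Apply Lemma 3 to batch $s$, conditionally on the earlier batches, with $j=M_{p,r-s}$ and tolerance $\varepsilon/r$. By (1),

$$\mathbb E\,W_{M_{p,r-s}}(h^{(s)})\le\mathbb E\,W_{M_{p,r-s+1}}(h^{(s-1)})+\varepsilon/r .$$

Combining these $r$ inequalities bounds the error by $W_{M_{p,r}}(h)+\varepsilon\le1/M_{p,r}+\varepsilon$. ∎

## Appendix B. Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, put

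$$q=p+1,\qquad M=M_{p,r},\qquad D=\lfloor w^2/(q^2M)\rfloor .$$

Then $D\to\infty$ and $n/D^q\to0$.

### B.1 A batch uncovers only one layer of a tree

Consider the ball of radius $r$ around a root $o$ in the $q$-regular tree. It has $M$ vertices. The *height* of a vertex is $r$ minus its distance to $o$. Leaves have height 0, and all other vertices have degree $q$.

Give each vertex $a$ an independent standard Gaussian tensor $Z_a$, with one factor $\mathbb R^D$ for each incident edge. Let $g=(Z_a)_a$, and let $g_{<j}$ collect the tensors of height less than $j$.

Write $\|Z\|_{\rm inj}$ for the largest value of $Z$ on a product of unit vectors. The Sudakov–Fernique inequality gives $\mathbb E\|Z_a\|_{\rm inj}\le q\sqrt D$. By concentration, with probability tending to 1,

$$\|Z_a\|_{\rm inj}\le2q\sqrt D\quad\text{for all }a. \tag{8}$$

Call a function $h(g)$ *invariant* if, for every edge, it is unchanged when the same orthogonal matrix acts on the two factors attached to that edge. The next lemma uses round elimination, a method from communication complexity [13].

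**Lemma 4.** *Let $h$ be invariant, locally Lipschitz and square integrable, with $\mathbb E|\nabla h|^2\le1$. Every estimate $\widehat h$ based on $r$ batches of $n$ linear measurements of $g$ satisfies*

$$\|\widehat h-h(g)\|_{L^2}\ge\sqrt{\mathbb E\operatorname{Var}(h\mid g_{<r})}-r\sqrt{2n/D^q}.$$

*Proof.* Let $\beta_j$ be the infimum of the $L^2$ error over randomized strategies that receive $g_{<j}$ for free and then use $r-j$ batches. We have $\beta_r^2=\mathbb E\operatorname{Var}(h\mid g_{<r})$. It suffices to prove $\beta_{j+1}\le\beta_j+\sqrt{2n/D^q}$.

Take a strategy for stage $j$. Its first batch consists of $n$ vectors, determined by $g_{<j}$ and its random seed. Let $E$ be the span of their components at heights greater than $j$, so that $\dim E\le n$. With a fresh standard Gaussian vector $\xi$, set

$$g'=(I-P_E)g+P_E\xi .$$

Then $g'$ is standard Gaussian and independent of the seed, and $g'_{<j+1}=g_{<j+1}$.

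A strategy for stage $j+1$ can simulate the given one on $g'$. It computes the first batch of answers from $g_{<j+1}$ and $\xi$, and each later measurement of $g'$ costs one measurement of $g$. Its error exceeds that of the given strategy by at most $\|h(g)-h(g')\|_{L^2}$. By the Poincaré inequality on $E$,

$$\mathbb E\big(h(g)-h(g')\big)^2\le2\,\mathbb E|P_E\nabla h(g)|^2 .$$

Let $a$ have height greater than $j$. Rotations of its $q$ edges leave $g_{<j}$ fixed. So $\mathbb E[\nabla_ah\,\nabla_ah^\top\mid g_{<j}]$ commutes with every tensor product of $q$ orthogonal matrices. These products span all matrices, hence this block equals

$$D^{-q}\,\mathbb E\big[|\nabla_ah|^2\mid g_{<j}\big]\,I .$$

The operator norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Since $E$ is determined by $g_{<j}$ and the seed, we get $\mathbb E|P_E\nabla h|^2\le nD^{-q}$. ∎

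Observation noise can be simulated by private randomness, so Lemma 4 applies for every $\eta$.

### B.2 A Lipschitz functional with error $1/M$

Contract all the tensors along the edges of the tree, multiply by $D^{-(M-1)/2}$, and call the result $Y(g)$. Tree polynomials of this kind are familiar from the analysis of message passing [2].

The function $Y$ is invariant and linear in each $Z_a$. It satisfies $\mathbb EY^2=\mathbb E|\nabla_aY|^2=1$ and $\mathbb E[Y\mid g_{<r}]=0$. By Lemma 4, every strategy estimates $Y/\sqrt M$ with mean squared error at least $1/M-o(1)$. It remains to approximate $Y/\sqrt M$ in $L^2$ by a 1-Lipschitz functional of a suitable process.

*The process.* An input $x$ assigns to each vertex $a$ a product $x_a$ of unit vectors. Put

$$f(x)=M^{-1/2}\sum_a\langle Z_a,x_a\rangle .$$

This process has variance 1 and width at most $q\sqrt{MD}\le w$. By compactness we can restrict it to a finite set $\mathcal X$ such that, for every $g$,

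$$\|f\|_\infty\ge(1-1/D)\,M^{-1/2}\sum_a\|Z_a\|_{\rm inj}. \tag{9}$$

*The gradient of $Y$.* We have $\nabla_aY=\bigotimes_{b\sim a}\phi_{b\to a}$. Here the vector $\phi_{b\to a}$ is $D^{-1/2}Z_b$ contracted with the vectors $\phi_{c\to b}$ coming from the other neighbors $c$ of $b$. Given those vectors, $\phi_{b\to a}$ is centered Gaussian with covariance $D^{-1}\prod_c|\phi_{c\to b}|^2\,I$. By induction from the leaves, all these norms tend to 1 in probability.

Choose $\delta_D\to0$ slowly. Let $\Omega$ be the set on which (8) holds, $|Y|\le\log D$, and $|\nabla_aY|\le1+\delta_D$ for all $a$. Then $\Pr(\Omega)\to1$.

*The Lipschitz bound.* Let $g,g'\in\Omega$ and $s=\sum_a\|Z'_a-Z_a\|_{\rm inj}$. If $s\ge2\log D$, then $|Y(g')-Y(g)|\le s$.

Otherwise expand $Y(g')$ around $g$ by multilinearity. Each $\nabla_aY$ is a product tensor, so the linear terms total at most $(1+\delta_D)s$. A contraction along a tree is bounded by the product of the injective norms. A term with $i\ge2$ differences is therefore at most $(2q)^MD^{(1-i)/2}s^i$, which is $o(1)\,s$.

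In both cases $|Y(g')-Y(g)|\le(1+o(1))s$, uniformly on $\Omega$. By (9), there are numbers $c_D\to1$ such that $c_DY/\sqrt M$ is a 1-Lipschitz function of $f$ on $\Omega$. McShane's extension theorem extends it to a 1-Lipschitz functional $F$ on $\mathbb R^{\mathcal X}$.

The variables $F(f)$ and $c_DY/\sqrt M$ agree with probability tending to 1. The second is bounded in $L^4$ by hypercontractivity. The first is tight and 1-Lipschitz in $g$, so it is bounded in $L^4$ by concentration. Their difference thus tends to 0 in $L^2$, which proves $\liminf\mathcal E\ge1/M$.

### B.3 A lower bound for the maximum

Put $B=2q$, $\lambda=1/(128B^2q)$ and $\alpha_a=M^{-1/2}\lambda^{\operatorname{height}(a)}$. An input now assigns a unit vector $x_e\in\mathbb R^D$ to each edge, and

$$f(x)=\sum_a\alpha_aZ_a\big[(x_e)_{e\ni a}\big],$$

where brackets denote contraction. This process has variance at most 1 and width at most $w$. Its maximum $f^\star$ is invariant and 1-Lipschitz in $g$. Restricting to a fine finite set of inputs changes $f^\star$ arbitrarily little in $L^2$. By Lemma 4, it suffices to bound $\mathbb E\operatorname{Var}(f^\star\mid g_{<r})$ from below.

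For a vertex $a$ with children $c$, define the convex function

$$U_a(y)=\max_{|x_c|=1}\Big\{\alpha_aD^{-1/2}Z_a[y,(x_c)_c]+\sum_cU_c(x_c)\Big\}.$$

Here $y\in\mathbb R^D$ sits on the edge to the parent of $a$. At the root, $y$ is a scalar multiplying $Z_o$, so that $f^\star=\sqrt D\,U_o(1)$.

We claim that with probability tending to 1, the following hold for every vertex $a$ on the ball $|y|\le1$.

- (a) The maximizer $(x_c(y))_c$ is unique, and each $x_c(\cdot)$ is $16\lambda B$-Lipschitz.
- (b) If $a\ne o$, then $U_a$ is differentiable, $|\nabla U_a|\ge\alpha_a/2$, and $\nabla U_a$ is $(\alpha_a/8)$-Lipschitz.

We assume (8) and use induction on the height. At a leaf, (a) is empty and $\nabla U_a=\alpha_aZ_a/\sqrt D$, so (b) holds with probability tending to 1.

Let $a$ be a vertex whose children satisfy (b), and let $(x_c)$ be a maximizer at $y$. Each $x_c$ maximizes the convex function $U_c+\langle b_c,\cdot\rangle$ on the sphere, where

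$$b_c=\alpha_aD^{-1/2}Z_a[y,(x_{c'})_{c'\ne c}],\qquad|b_c|\le\lambda B\alpha_c\le\alpha_c/4 .$$

By convexity, $x_c$ also maximizes the linearization of this function at $x_c$. It is therefore the normalization of $\nabla U_c(x_c)+b_c$, a vector of norm at least $\alpha_c/4$. Normalization is $(4/\alpha_c)$-Lipschitz on such vectors.

Let $(x'_c)$ be a maximizer at $y'$, and put $\Delta=\max_c|x_c-x'_c|$. We obtain

$$\Delta\le\tfrac12\Delta+4\lambda B\big(|y-y'|+q\Delta\big).$$

Since $4\lambda Bq\le1/4$, this proves (a). Uniqueness is the case $y=y'$.

Uniqueness implies that $U_a$ is differentiable, with $\nabla U_a(y)=\alpha_aD^{-1/2}Z_a[\,\cdot\,,(x_c(y))_c]$. The Lipschitz constant of this gradient is at most $16\lambda B^2q\,\alpha_a=\alpha_a/8$. The vector $x_c(0)$ maximizes $U_c$, so it can be chosen independently of $Z_a$. Hence $|\nabla U_a(0)|\ge5\alpha_a/8$ with probability tending to 1, and (b) follows.

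At the root, put $\Phi(y)=\bigotimes_cx_c(y)$. By (a), $|\Phi(1)-\Phi(0)|\le16\lambda Bq\le1/8$ with probability tending to 1. The variable $G=\langle Z_o,\Phi(0)\rangle$ is standard Gaussian and independent of $g_{<r}$. Integration by parts in $Z_o$ gives, for large $D$,

$$\mathbb E[f^\star G]=\alpha_o\,\mathbb E\langle\Phi(1),\Phi(0)\rangle\ge\alpha_o/2 .$$

By Cauchy–Schwarz,

$$\mathbb E\operatorname{Var}(f^\star\mid g_{<r})\ge\frac{\alpha_o^2}4=\frac{\lambda^{2r}}{4M}\ge q^{-28r},$$

where we used $\lambda\ge q^{-12}$, $M\le q^{2r}$ and $4\le q^{2r}$. This completes the proof of Theorem 2. ∎

## Appendix C. Proof of Corollary 1

Given the history, $f$ is a GP with variances at most 1, and the points $x_1,\dots,x_T$ are fixed. Dudley's entropy bound and the bound $\sqrt{2\log(2|\mathcal X|)}$ on the expected maximum of $2|\mathcal X|$ centered Gaussian variables with variances at most 1 show that its width is at most $w_T$. Both $S_T/2$ and $R_T/(2T)$ are 1-Lipschitz functionals of $f$. Apply Theorem 1 to either one and multiply the estimate by 2. ∎
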